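# Motion Invariance on Affinely Moving Noise: Feature Lifetime and the Price of Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visual features can be learned from video by asking that they keep their value along the optical flow. In the theory of Betti, Gori and Melacci, the filters are functions of time that should minimize a cognitive action and should also be computed causally. We determine how small the motion term of this action can be for white noise carried over an unbounded retina by a stationary ergodic affine flow with bounded gradient. The horizon is long and weakly discounted, and the filters may depend on the motion but not on the sample of noise.

Suppose that the flow preserves areas and has Lyapunov exponent $\chi>0$. A network of any depth with unit receptive field, parsimony terms at most $\kappa^2$ and quadratic information $I>0$ has a motion term of at least $(1-o(1))\,\pi^2\chi^2I/\log^2\kappa$ as $\kappa\to\infty$, even if it knows the whole motion in advance. For causal agents the constant is either the same or exactly four times larger, depending on whether the past determines the direction that the future will contract. For $I<1/4$, both constants are attained with two filters. We also obtain the sharp constant for flows that change areas and for limited look-ahead.

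## 1. Introduction

A feature that describes a surface should keep its value while the surface moves. Betti, Gori and Melacci [1] build a theory of learning on this requirement. Their *cognitive action* rewards information, penalizes changes of the features along the optical flow, and penalizes rough or quickly changing filters. The unknown is a whole trajectory of filters. Its optimum obeys boundary conditions at the end of the agent's life, so it may depend on the future. Considerable effort has gone into replacing it with causal dynamics [1, 2, 3].

How much invariance can such an agent achieve? Jansson et al. [4] show that fixed convolutional networks cannot produce features exactly invariant to scalings or shears. Sergeant-Perthuis et al. [5] show that the Lipschitz operators on scalar $L^p$ fields, $p<\infty$, that commute with all diffeomorphisms are pointwise, and they ask about approximate commutation. On the positive side, scattering networks are stable to small deformations [6], and slow feature analysis optimizes a related objective over fixed features [7].

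None of these results limits moving filters. A filter carried by an affine flow has an exactly invariant response; this is the covariance property of Lindeberg's receptive fields [8]. Such a filter is stretched, however, and eventually it must be replaced.

In this paper we compute the cost of this replacement for white noise in affine motion. Every parsimonious feature has a finite *lifetime*, whatever the architecture. The motion term per unit of information is asymptotically at least $(\pi/\text{lifetime})^2$, and this value is attained. The lifetime depends on the Lyapunov exponents of the motion and on how much of the future the agent knows. To our knowledge, this is the first lower bound on motion invariance that covers time-varying networks, and the first separation between causal and offline minimization of the cognitive action.

Several ingredients have a history. Cross-fading layers that are advected and periodically regenerated is a technique of computer graphics [9, 10]. The closest mathematical precedent is the construction of quasimodes on a hyperbolic periodic orbit by Eswarathasan and Nonnenmacher [11], after Vergini and Schneider. Their width is $\pi$ times the expansion rate over a logarithm, which is the analogue of our upper bound for periodic motion. Lower bounds of that order follow from Burq and Zworski [12]. Those systems are autonomous, so causality plays no role in them. Moving the spectral measure of translations by linear maps is the classical method for relative property (T) [13], and the extremal inequality that produces $\pi^2$ is Bohman's [14]. What is new here is the lifetime law, with its dependence on look-ahead and kinetic energy, and the matching lower bound for all nonlinear features.

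Section 2 poses the questions and Section 3 states the results. Section 4 introduces the principles behind the proofs. Section 5 proves the lower bound and Section 6 builds the networks that attain it. Section 7 returns to the questions.

## 2. Inquiring about the limits of motion invariance

**Q1.** *Can depth buy invariance?* A deep network might describe a texture in a way that survives deformation much longer than a filter response does.

**Q2.** *Do small receptive fields help?* It is argued in [1] that receptive fields favor motion invariance. One would like to know how their size enters.

**Q3.** *Can the filters change slowly?* The learning process of [1] is designed to keep the time derivatives of the filters small, whereas following a deformation requires moving them.

**Q4.** *Can a causal agent reach the least action?* The reset mechanism of [1, 2] makes a causal trajectory approximately satisfy the terminal conditions. This leaves open how its action compares with the offline minimum.

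**Q5.** *How much of the future is worth knowing?* An agent could buffer the video and answer with a delay.

## 3. Main results

**Visual environment.** The retina is $\mathbb R^2$ and the optical flow is $v(x,t)=A(t)x$. Here $(A(t))_{t\in\mathbb R}$ is a measurable, stationary, ergodic process of $2\times2$ matrices with $\|A(t)\|\le a$. An additional translation would not affect convolutional features. Let $g(t,s)$ be the matrix that moves pixels from time $s$ to time $t$, and let $\mathcal F_t$ be the $\sigma$-field of the whole motion up to time $t$.

Let $W$ be standard Gaussian white noise on the plane, independent of $A$. The frame at time $t$ is
$$\mathrm C_t=U_{g(t,0)}W,\qquad (U_gu)(x)=|\det g|^{-1/2}u(g^{-1}x).$$
For area-preserving motion this is exact brightness invariance. In general, the determinant normalizes the contrast so that each frame is standard white noise. We write $\mathrm C(u)$ for the response of a frame to a filter $u\in L^2(\mathbb R^2)$.

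We use Oseledets' theorem [15] in the following form. There are constants $\chi_1\ge\chi_2$ such that, almost surely, the singular values of $g(s,0)$ are $e^{\chi_1s+o(s)}$ and $e^{\chi_2s+o(s)}$ as $s\to\pm\infty$. Put
$$\chi=\max(|\chi_1|,|\chi_2|),\qquad \Delta=\chi_1-\chi_2 .$$
If $\Delta>0$, there are two distinct stationary random lines $e^u(t)$ and $e^s(t)$, carried by the flow. Along them $g(t+s,t)$ multiplies lengths by $e^{\chi_1s+o(s)}$ and $e^{\chi_2s+o(s)}$, respectively. The first is determined by the past and the second by the future.

We call the motion *predictable* if $\Delta>0$ and $e^s(0)$ is also determined by the past, that is, almost surely $\mathcal F_0$-measurable.

**Agents.** An agent on $[0,T]$ computes the features
$$\Phi(x,t)=F_t\big(\mathrm C_t(x+\cdot)\big).$$
Here $F_t$ is any measurable map from frames to probability vectors on finitely many symbols that reads only the unit disc. Thus the unit of length is the radius of the total receptive field. Networks of every depth and width are included.

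The map $F_t$ may depend measurably on the motion, but not on $W$. This restriction is automatic for a learning rule driven by averages over the whole retina, because a translation-invariant function of white noise is almost surely constant.

The agent has *look-ahead* $H$ if $F_t$ is $\mathcal F_{t+H}$-measurable. It is *causal* if $H=0$ and *offline* if $H=\infty$.

**Cognitive action.** As in [1], time is weighted by a probability density $h(t)\propto e^{\theta t}$ on $[0,T]$, with $\theta\ge0$. Let $\tau$ be an independent random time with this density. The symbol $\mathbb E$ averages over $A$ and $\tau$. For functions of the noise, $\|\cdot\|$ is the root mean square and a bar denotes the mean. Define
$$
\begin{aligned}
\mathcal I&=\mathbb E\|\Phi(0,\tau)-\overline{\Phi(0,\tau)}\|^2, &
\mathcal M&=\mathbb E\|\partial_t\Phi(0,\tau)\|^2,\\
\mathcal P&=\mathbb E\|\nabla_x\Phi(0,\tau)\|^2, &
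\mathcal K&=\mathbb E\|\dot F_\tau\|^2 .
\end{aligned}
$$
Derivatives are taken in mean square. A term is infinite if its gradient does not exist or its curve is not absolutely continuous.

The index $\mathcal I\le1$ is the frame-wise quadratic mutual information of [1], with uniform attention and equally weighted entropies. The origin is a trajectory of the flow, and all trajectories are statistically alike. Hence $\mathcal M$ is the mean square of $\partial_t\Phi+v\cdot\nabla\Phi$.

The terms $\mathcal P$ and $\mathcal K$ extend spatial and kinetic parsimony to arbitrary networks. For a softmax layer with filters $\varphi$,
$$\mathcal P\le\mathbb E\|\nabla\varphi\|_{L^2}^2,\qquad \mathcal K\le\mathbb E\|\partial_t\varphi\|_{L^2}^2, \tag{1}$$
since the softmax is 1-Lipschitz.

**The lifetime law.** Fix $p,k\in(0,\infty]$ and $\eta\in[0,\infty]$, and put $m=\min(p,k)$. An agent is *admissible* if
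$$\mathcal P\le\kappa^{2p},\qquad \mathcal K\le\kappa^{2k},\qquad H=\eta\log\kappa .$$
An infinite parameter means that the constraint is absent. Throughout, we let $\kappa\to\infty$ with a long and weakly discounted horizon:
$$T/\log\kappa\to\infty,\qquad \theta\log\kappa\to0. \tag{2}$$

**Theorem 1.** *In the setting above, if $k<p$, assume also that no deterministic line is almost surely invariant under the flow. Let*
$$L=\min\Big\{\frac p\chi,\ \frac{2m}\Delta,\ \frac m\Delta+\eta\Big\}, \tag{3}$$
*where division by zero gives $\infty$ and the last entry is omitted if the motion is predictable.*

*(i) Uniformly over admissible agents, with any number of symbols,*
$$\mathcal M\log^2\kappa\ \ge\ \frac{\pi^2}{L^2}\,\mathcal I-o(1).$$

*(ii) Fix $0<I<1/4$, and let $\mathcal M^*(I)$ be the infimum of $\mathcal M$ over admissible agents with $\mathcal I\ge I$. Then*
$$\mathcal M^*(I)\log^2\kappa\ \longrightarrow\ \frac{\pi^2}{L^2}\,I .$$
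*Two symbols, two layers and two active filters suffice.*

The lifetime is $L\log\kappa$. For comparison with the range in (ii), two symbols carry information at most $1/2$.

For area-preserving motion, $\Delta=2\chi$. Then (3) gives $L=m/\chi$ offline, and $L=m/(2\chi)$ for a causal agent facing unpredictable motion. This yields a dichotomy.

**Corollary 2.** *Under the assumptions of Theorem 1(ii), let the motion preserve areas and let $\chi>0$ and $m<\infty$. Then*
$$\frac{\mathcal M^*_{\rm causal}(I)}{\mathcal M^*_{\rm offline}(I)}\ \longrightarrow\ \begin{cases}1&\text{if the motion is predictable,}\\ 4&\text{otherwise.}\end{cases}$$

Both cases occur. Steady motions, and periodic motions with a uniform random phase, are predictable when $\Delta>0$.

For the other case, consider *random strain*. Cut time into unit intervals with a uniform offset. On each interval, independently, let $A$ be symmetric with eigenvalues $\pm a\ne0$ and uniformly distributed axes. The law of large numbers gives
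$$\chi=\frac1{4\pi}\int_0^{2\pi}\log(e^{2a}\cos^2\phi+e^{-2a}\sin^2\phi)\,d\phi=\log\cosh a .$$
At the next switching time, $e^s$ is uniform and independent of the past. So this motion is not predictable, and it has no invariant line.

The law also locates the point at which learning collapses.

**Theorem 3.** *Under the assumptions of Theorem 1, fix $\lambda>0$. Over all agents with look-ahead $\eta\log\kappa$, consider the cognitive action*
$$\mathcal A=-\mathcal I+(\lambda\log^2\kappa)\,\mathcal M+\kappa^{-2p}\,\mathcal P+\kappa^{-2k}\,\mathcal K .$$

*(i) If $\lambda>L^2/\pi^2$, then $\inf\mathcal A\to0$, and every agent with $\mathcal A\le0$ has $\mathcal I=o(1)$.*

*(ii) If $\lambda<L^2/\pi^2$, then $\limsup\,(\inf\mathcal A)\le-\frac14(1-\lambda\pi^2/L^2)$.*

*The same threshold separates a vanishing infimum from one bounded away from zero for a single softmax layer penalized by the filter norms in (1).*

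## 4. Driving principles

**Covariance principle.** Let $\mathcal H$ be the complex Hilbert space of centered, square-integrable, vector-valued functions of white noise. Translations and linear maps act unitarily on it:
$$(S_xf)(\mathrm C)=f(\mathrm C(x+\cdot)),\qquad (V_gf)(\mathrm C)=f(U_g^{-1}\mathrm C),\qquad V_gS_x=S_{gx}V_g .$$
By the spectral theorem, there is a projection-valued measure $\Pi$ on $\mathbb R^2$ such that
$$S_x=\int e^{i\det(x,\xi)}\,\Pi(d\xi).$$
We pair $x$ and $\xi$ by the determinant so that directions of frequencies move like directions on the retina. Indeed, with $\hat g=g/\det g$ we have $\det(gx,\hat g\xi)=\det(x,\xi)$. Therefore
$$V_g\Pi(B)=\Pi(\hat gB)V_g . \tag{4}$$

For a fixed motion, put
$$f_t=F_t-\overline{F_t},\qquad \psi_t=V_{g(t,0)}^{-1}f_t,\qquad \mu_t(B)=\|\Pi(B)f_t\|^2 ,$$
and set all three to zero for $t>T$. Then $\psi_t$ is the centered feature $\Phi(0,t)$, as a function of $W$. The measure $\mu_t$ is the power spectrum of the feature map, and its mass is at most one. We have
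$$\mathbb E\|\psi_\tau\|^2=\mathcal I,\quad \mathbb E\|\dot\psi_\tau\|^2\le\mathcal M,\quad \mathbb E\!\int|\xi|^2d\mu_\tau=\mathcal P,\quad \mathbb E\|\dot f_\tau\|^2\le\mathcal K. \tag{5}$$

With $g=g(t',t)$, we have $\langle\psi_{t'},\psi_t\rangle=\langle f_{t'},V_gf_t\rangle$. Split $f_t$ into $\Pi(B)f_t+\Pi(B^c)f_t$ and use (4). For every Borel set $B$, this gives
$$|\langle\psi_{t'},\psi_t\rangle|\le\mu_t(B)^{1/2}+\mu_{t'}(\hat gB^c)^{1/2}. \tag{6}$$

We will apply (6) to ellipses and to the cones
$$\Gamma(e,\delta)=\{\xi\neq0:\ |\sin\angle(\xi,e)|\le\delta\}.$$
The identity $\det(g\xi,ge)=\det g\,\det(\xi,e)$ implies
$$\hat g\,\Gamma(e,\delta)=g\,\Gamma(e,\delta)\subset\Gamma\big(ge,\ \|g\|\,\|g^{-1}\|\,\delta\big). \tag{7}$$

**Locality principle.** A local feature cannot concentrate its spectrum near a line.

**Lemma 4.** *For every unit vector $e$ and every $w>0$, we have $\mu_t\{|\det(e,\xi)|\le w\}\le3w$.*

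*Proof.* White noise is independent on disjoint discs. Hence $\langle S_{ue}f_t,f_t\rangle$ vanishes for $|u|>2$, and it always has modulus at most one. Thus
$$\int \exp\Big(-\frac{\det(e,\xi)^2}{2w^2}\Big)d\mu_t=\frac w{\sqrt{2\pi}}\int \exp\Big(-\frac{w^2u^2}2\Big)\langle S_{ue}f_t,f_t\rangle\,du\le\frac{4w}{\sqrt{2\pi}} .$$
On the strip, the first integrand is at least $\exp(-1/2)$. ∎

In particular $\mu_t\{0\}=0$, so the origin can be ignored.

**Predictability principle.** The past either reveals $e^s$ or gives no chance of guessing it exactly.

**Lemma 5.** *If $\Delta>0$ and the motion is not predictable, then the conditional law $Q$ of $e^s(0)$ given $\mathcal F_0$ almost surely has no atoms.*

*Proof.* See Appendix A. ∎

## 5. Laws of forgetting

We now prove Theorem 1(i). Write $N=\log\kappa$ and take an arbitrary sequence of admissible agents with $\kappa\to\infty$. Since $\mathcal I\le1$ and $L>0$, we may assume that $L<\infty$ and that $N^2\mathcal M$ is bounded.

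We use times of the form $t=\tau+s$, where $0\le s=O(N)$ is deterministic. They have three properties.

- By stationarity, the motion seen from $t$ has the same law as the motion seen from $0$.
- Since $h$ is nondecreasing, $\mathbb EX_t\le\mathbb EX_\tau$ for every nonnegative process $X$ that vanishes after $T$.
- Since $\max h\le\theta+1/T=o(1/N)$ by (2), the probability that $t>T$ tends to zero.

Call a random set $B$ *negligible at $t$* if $\mu_t(B)\to0$ in probability.

**Lemma 6.** *The following sets are negligible at any such time $t$:*

*(a) the set $\{|\xi|>\kappa^c\}$, for $c>p$;*

*(b) any strip of half-width $\kappa^{-c}$ around a line through the origin, for $c>0$;*

*(c) the cones $\Gamma(e^u(t),\kappa^{-c})$ and $\Gamma(e^s(t),\kappa^{-c})$, for $c>m$, if $\Delta>0$;*

*(d) the cone $\Gamma(e^s(t),\kappa^{-c})$, for $c>\Delta\eta$, if $\Delta>0$ and the motion is not predictable.*

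*Proof.* Part (a) follows from (5) and Chebyshev's inequality. Part (b) follows from Lemma 4.

*Part (c), when $m=p$.* Choose $p<c'<c$. The cone lies in the union of $\{|\xi|>\kappa^{c'}\}$ and a strip of half-width $\kappa^{c'-c}$.

*Part (c), when $m=k<p$.* Let $e(\cdot)$ be either of the two lines. We show that following a thin cone while it turns takes too much kinetic energy.

First, $e(\cdot)$ is almost surely not eventually constant. Otherwise, by ergodicity, it would almost surely be eventually equal to a deterministic line $e_0$. By stationarity it would always equal $e_0$, and $e_0$ would be invariant, contrary to the hypothesis.

Fix $\varepsilon>0$. Since $e(\cdot)$ is continuous, there are constants $s_0,\vartheta>0$ such that, with probability at least $1-\varepsilon$, it covers an arc of length $\vartheta$ during $[t,t+s_0]$. Choose $k<c'<c$. By (5) and Markov's inequality, the following hold with probability tending to one:
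$$t+s_0\le T,\qquad \int_t^{t+s_0}\|\dot\psi\|\le\varepsilon,\qquad \int_t^{t+s_0}\|\dot f\|\le\kappa^{c'}. \tag{8}$$

Suppose that all these events occur and that $\mu_t(\Gamma(e(t),\kappa^{-c}))\ge9\varepsilon^2$. For $t'\in[t,t+s_0]$, put $\Gamma_{t'}=\Gamma(e(t'),\exp(2as_0)\kappa^{-c})$. By (4) and (7),
$$\|\Pi(\Gamma_{t'})f_{t'}\|\ge\|\Pi(\Gamma_{t'})V_{g(t',t)}f_t\|-\|\psi_{t'}-\psi_t\|\ge2\varepsilon .$$
Because the line covers an arc of length $\vartheta$, there are times $t_1<\dots<t_J$ in the interval whose cones are pairwise disjoint, with $J$ at least a fixed positive multiple of $\kappa^c$.

Group these times into consecutive blocks of size $q=\lceil\varepsilon^{-2}\rceil$. Let $t_i$ be the first time of a block. Since $\mu_{t_i}$ has mass at most one, some $t_j$ in the block satisfies $\|\Pi(\Gamma_{t_j})f_{t_i}\|\le\varepsilon$. Hence $\|f_{t_j}-f_{t_i}\|\ge\varepsilon$.

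The curve $f$ therefore has length at least $\varepsilon\lfloor J/q\rfloor$, which contradicts (8) for large $\kappa$. So the cone has mass at least $9\varepsilon^2$ with probability at most $\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, (c) follows.

*Part (d).* Choose $\Delta\eta<c'<c$ and put $g=g(t+H,t)$. With probability tending to one, $\|g\|\|g^{-1}\|\le\kappa^{c'}$. In that case, by (7),
$$\xi\in\Gamma(e^s(t),\kappa^{-c})\quad\Longrightarrow\quad |\sin\angle(g\xi,e^s(t+H))|\le\kappa^{c'-c}.$$
Given $\tau$, both $\mu_t$ and $g$ are $\mathcal F_{t+H}$-measurable. Conditioning on this $\sigma$-field and using stationarity, we obtain
$$\mathbb E\,\mu_t\big(\Gamma(e^s(t),\kappa^{-c})\big)\le o(1)+\mathbb E\sup_{\xi\ne0}Q\{e:\ |\sin\angle(\xi,e)|\le\kappa^{c'-c}\}.$$
An atomless probability on the circle of directions gives uniformly small mass to short arcs. By Lemma 5 and dominated convergence, the last term tends to zero. ∎

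**Finite lifetime.** We can now show that a tracked feature forgets its value.

**Proposition 7.** *For every $\ell>L$, we have $\mathbb E|\langle\psi_{\tau+\ell N},\psi_\tau\rangle|\to0$.*

*Proof.* Put $t=\tau$, $t'=\tau+\ell N$ and $g=g(t',t)$. By (6), it suffices to find $B$ negligible at $t$ such that $\hat gB^c$ is negligible at $t'$. The singular values of $g$ are $\sigma_i=\kappa^{\ell\chi_i+o(1)}$ in probability, and those of $\hat g$ are $1/\sigma_1$ and $1/\sigma_2$. Since $\chi=\max(\chi_1,-\chi_2)$, one of three cases applies.

*Case 1: $\ell\chi_1>p$.* Choose $p<c<\ell\chi_1$ and let $B=\{|\xi|>\kappa^c\}$. Then $\hat gB^c$ is an ellipse with minor semi-axis $\kappa^c/\sigma_1$. Apply (a) at $t$ and (b) at $t'$.

*Case 2: $-\ell\chi_2>p$.* Choose $p<c<-\ell\chi_2$ and let $B=\hat g^{-1}\{|\xi|\le\kappa^c\}$. This is an ellipse with minor semi-axis $\kappa^c\sigma_2$. Apply (b) at $t$ and (a) at $t'$.

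*Case 3: $\ell\Delta>2m$, or the motion is not predictable and $\ell\Delta>m+\Delta\eta$.* Choose $c_1,c_2$ with $c_1+c_2<\ell\Delta$ and $c_2>m$. In the first alternative take $c_1>m$, and in the second take $c_1>\Delta\eta$. By (c) or (d), the cone $B=\Gamma(e^s(t),\kappa^{-c_1})$ is negligible at $t$.

Let $(\xi_u,\xi_s)$ be the coordinates of a nonzero $\xi\notin B$ along unit vectors of $e^u(t)$ and $e^s(t)$. By Cramer's rule, $|\xi_s/\xi_u|\le\kappa^{c_1}$. The flow multiplies this ratio by $\kappa^{-\ell\Delta+o(1)}$. Hence, with probability tending to one,
$$\hat gB^c\subset\Gamma(e^u(t'),\kappa^{-c_2})\cup\{0\}.$$
This set is negligible at $t'$ by (c). ∎

**From lifetime to speed.** Orthogonality at the single lag $L$ would only force an angular speed of $\pi/(2L)$. Orthogonality at all larger lags doubles this value.

**Lemma 8** (Bohman [14]). *Let $\nu$ be a finite, positive, symmetric measure on $\mathbb R$ with finite second moment. If $r(\ell)=\int\cos(\ell\omega)\,d\nu$ vanishes for $|\ell|>L$, then $\int\omega^2d\nu\ge(\pi/L)^2\,\nu(\mathbb R)$.*

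*Proof.* See Appendix B. ∎

*Proof of Theorem 1(i).* Pass to a subsequence on which $\mathcal I\to I$ and $N^2\mathcal M\to M$. We must show that $M\ge\pi^2I/L^2$. Define
$$y(t)=\min\Big(1,\frac tN,\frac{T-t}N\Big)\sqrt{h(t)}\ \psi_t$$
on $[0,T]$, and $y=0$ elsewhere. By (2), (5) and the product rule,
$$\mathbb E\!\int\|y\|^2dt\to I,\qquad \Big(\mathbb E\!\int\|\dot y\|^2dt\Big)^{1/2}\le\sqrt{\mathcal M}+\frac\theta2+\frac{\sqrt{2N\max h}}N=\frac{\sqrt M+o(1)}N .$$
By Plancherel's theorem,
$$r_\kappa(\ell):=\operatorname{Re}\mathbb E\!\int\langle y(t+\ell N),y(t)\rangle\,dt=\int\cos(\ell\omega)\,d\nu_\kappa ,$$
where $\nu_\kappa$ is positive and symmetric, with mass $I+o(1)$ and second moment at most $M+o(1)$.

These measures are tight. A subsequence converges weakly to a measure $\nu$ with mass $I$ and second moment at most $M$. For $\ell>L$, Proposition 7 gives
$$|r_\kappa(\ell)|\le e^{\theta\ell N/2}\,\mathbb E|\langle\psi_{\tau+\ell N},\psi_\tau\rangle|\to0 .$$
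Lemma 8 now yields $M\ge\pi^2I/L^2$. The sequence of agents was arbitrary, so the bound is uniform. ∎

## 6. Neural realization on the retina

Fix $0<\ell<L$. We carry each filter with the flow for a time $\ell N$, and cross-fade consecutive filters. An agent that knows the future starts with an elongated filter, which the flow first makes round and then stretches again. Without this knowledge, it starts with a round filter and uses only the second half of that life.

**Transported shapes.** Put $b=\ell/2$ if the motion is predictable, and $b=\min(\ell/2,\eta)$ otherwise. Let $d=\ell-b\ge b$. By (3),
$$\chi\ell<p,\qquad \Delta d<m. \tag{9}$$
For $j\in\mathbb Z$, filter $j$ lives on $[t_j,t_{j+2}]$, where $t_j=j\ell N/2$. Its shape is a matrix $G_j(t)$, defined as follows.

- If the motion is not predictable, $G_j(t)=g(t,t_j+bN)$. This needs look-ahead at most $bN\le H$.
- If the motion is predictable, $G_j(t)=g(t,t_j)D_j$. Here $D_j$ has eigenlines $e^u(t_j)$ and $e^s(t_j)$, with eigenvalues $\kappa^{-b\chi_1}$ and $\kappa^{-b\chi_2}$. This needs no look-ahead.

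In both cases $\dot G_j=AG_j$. Write $t=t_j+(b+z)N$ with $-b\le z\le d$. Then
$$\|G_j(t)\|\le\kappa^{\max_i(\chi_iz)+o(1)},\qquad \|G_j(t)^{-1}\|\le\kappa^{-\min_i(\chi_iz)+o(1)}. \tag{10}$$
The errors tend to zero in probability, uniformly in $z$, and their law does not depend on $j$.

In the first case, (10) is Oseledets' theorem. In the second, expand a vector along $e^u(t_j)$ and $e^s(t_j)$, whose angle is positive and has a fixed law. This gives the first bound. The second follows from $\|G^{-1}\|=\|G\|/\det G$ and $\det G_j(t)=\kappa^{(\chi_1+\chi_2)z+o(1)}$.

The largest values of the two leading exponents in (10) are
$$\alpha=\max(\chi_1d,-\chi_2b),\qquad \beta=\max(-\chi_2d,\chi_1b),$$
and $\alpha+\beta=\max(\chi\ell,\Delta d)$. By (9), we can fix $\varepsilon>0$ such that
$$\alpha+\beta+4\varepsilon<p,\qquad \Delta d+2\varepsilon<k .$$

**Amplitudes.** We also fade a filter out in the rare event that it is stretched more than expected. Define its excess by
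$$X_j=\max\Big\{\log_\kappa\|G_j\|-\alpha,\ \ \log_\kappa\|G_j^{-1}\|-\beta,\ \ \log_\kappa\big(\|G_j\|\|G_j^{-1}\|\big)-\Delta d\Big\}.$$
This function is $(2a/N)$-Lipschitz in time. By (10), with probability tending to one it stays below $\varepsilon$ for the whole life of the filter. Put
$$w_j(t)=\sin\frac{\pi(t-t_j)}{\ell N}\cdot\min\Big\{1,\Big(2-\frac{X_j(t)}\varepsilon\Big)_+\Big\}$$
on $[t_j,t_{j+2}]$, and $w_j=0$ elsewhere.

At most two amplitudes are nonzero at any time. We always have $\sum_j|w_j|\le\sqrt2$ and $|\dot w_j|=O(1/N)$. With probability tending to one, the two amplitudes active at $\tau$ are a sine and a cosine of the same angle, so that
$$\sum_jw_j^2=1,\qquad \sum_jw_j\dot w_j=0,\qquad \sum_j\dot w_j^2=\frac{\pi^2}{\ell^2N^2}. \tag{11}$$

**Filters.** Fix two smooth real functions of unit $L^2$ norm supported in the unit disc, one even and one odd. Let $u^{(j)}$ be the one with the parity of $j$, and set
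$$u_j(t)=U_{\rho G_j(t)}u^{(j)},\qquad \rho=\kappa^{-\alpha-2\varepsilon}.$$
Differentiation gives
$$\partial_tu_j=-U_{\rho G_j}\Big[(G_j^{-1}AG_jx)\cdot\nabla u^{(j)}+\tfrac12(\operatorname{tr}A)\,u^{(j)}\Big].$$
Whenever $w_j\ne0$, we have $X_j<2\varepsilon$. Then $\rho\|G_j\|\le1$, so $u_j$ is supported in the unit disc. Moreover,
$$\|\nabla u_j\|_{L^2}=O(\kappa^{\alpha+\beta+4\varepsilon}),\qquad \|\partial_tu_j\|_{L^2}=O(\kappa^{\Delta d+2\varepsilon}). \tag{12}$$

The matrix $g(t,0)^{-1}G_j(t)$ is constant in time, and therefore so is the response $Z_j=\mathrm C_t(u_j(t))$. Linear maps preserve parity, so $u_j\perp u_{j+1}$. Given the motion, $Z_j$ and $Z_{j+1}$ are thus independent standard Gaussians.

*Proof of Theorem 1(ii).* For a gain $\gamma>0$, define
$$F_t=\Big(\frac12+Y_t,\ \frac12-Y_t\Big),\qquad Y_t(\mathrm C)=\frac1{2\sqrt2}\sum_jw_j(t)\tanh\big(\gamma\,\mathrm C(u_j(t))\big).$$
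This is a probability vector, and it has the required receptive field and look-ahead. By (12),
$$\kappa^{-2p}\mathcal P\to0,\qquad \kappa^{-2k}\mathcal K\to0, \tag{13}$$
so the agent is admissible for large $\kappa$.

Let $s_\gamma$ be the mean of $\tanh^2(\gamma Z)$ for a standard Gaussian $Z$. The two active responses are constant, independent and symmetric. Hence, by (11) and the uniform bounds on $w_j$ and $\dot w_j$,
$$\mathcal I=\frac{s_\gamma}4\,\mathbb E\sum_jw_j^2\to\frac{s_\gamma}4,\qquad N^2\mathcal M=\frac{s_\gamma}4\,N^2\,\mathbb E\sum_j\dot w_j^2\to\frac{s_\gamma}4\,\frac{\pi^2}{\ell^2}. \tag{14}$$
The number $s_\gamma$ takes every value in $(0,1)$. Letting $s_\gamma\downarrow4I$ and $\ell\uparrow L$ gives the upper bound. The lower bound is part (i). ∎

*Proof of Theorem 3.* Constant features have $\mathcal A=0$. An agent with $\mathcal A\le0$ is admissible, because $\mathcal I\le1$. By Theorem 1(i), it satisfies
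$$\mathcal I\ge\lambda N^2\mathcal M\ge\frac{\lambda\pi^2}{L^2}\,\mathcal I-o(1).$$
If $\lambda>L^2/\pi^2$, this forces $\mathcal I=o(1)$, and then $\mathcal A\ge-o(1)$. This proves (i). Part (ii) follows from (13) and (14), by letting $s_\gamma\uparrow1$ and $\ell\uparrow L$.

For a single softmax layer, the collapse follows from (i) and (1). Below the threshold, use the two filters $\pm\gamma\sum_jw_ju_j$. Their penalties vanish by (12), and their outputs are $\frac12\pm\frac12\tanh(\gamma\sum_jw_jZ_j)$. On the event (11), the Gaussian $\sum_jw_jZ_j$ is independent of its time derivative. Therefore
$$\mathcal I\to\frac{s_\gamma}2,\qquad N^2\mathcal M\to\frac{\pi^2\gamma^2}{2\ell^2}\ \overline{\cosh^{-4}(\gamma Z)} .$$
The second limit divided by the first tends to $\pi^2/\ell^2$ as $\gamma\to0$. For $\ell$ close to $L$ and a small fixed $\gamma$, the action thus has a negative limit. ∎

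## 7. Motion invariance in the light of the bounds

The following answers refer to the environment and the asymptotic regime of Theorem 1.

*Q1: Can depth buy invariance?* It cannot at leading order. The lower bound holds for every measurable local feature. Two layers attain it for $I<1/4$, and one softmax layer approaches the same ratio $\mathcal M/\mathcal I$ at low gain.

*Q2: Do small receptive fields help?* Size matters only relative to resolution. For a receptive field of radius $R$ and a feature map with root mean square gradient at most $1/\delta$, rescaling gives $\kappa^p=R/\delta$. Let $\chi>0$ and $k\ge p$, and fix $0<I<1/4$. The least motion term is then of order $1/\log^2(R/\delta)$. At fixed resolution it improves with larger receptive fields, but dividing it by four requires squaring $R/\delta$, to leading order in the logarithm.

*Q3: Can the filters change slowly?* They cannot if $\Delta>0$ and the flow has no invariant line. Take $p=\infty$ and fix a positive amount of information. As $\varepsilon\to0$ with $\varepsilon T\to\infty$ and $\theta/\varepsilon\to0$, achieving $\mathcal M\le\varepsilon^2\mathcal I$ requires
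$$\mathcal K\ge\exp\big((\pi\Delta-o(1))/\varepsilon\big).$$
The exponent doubles for a causal agent facing unpredictable motion.

*Q4: Can a causal agent reach the least action?* In general it cannot. Take random strain, $p=k=1$, and
$$\frac1{4\pi^2\chi^2}<\lambda<\frac1{\pi^2\chi^2}.$$
By Theorem 3, the offline infimum stays negative, so nearly optimal offline agents carry a fixed amount of information. Every causal agent that does as well as constant features has vanishing information. The reset theorems of [1, 2] alter the video and the coefficients, so they are not contradicted. But no such device can make a causal rule minimize the original action in this range.

*Q5: How much of the future is worth knowing?* For unpredictable area-preserving motion with $\chi>0$ and $m<\infty$, the lifetime is
$$\min\Big\{\frac{m\log\kappa}{2\chi}+H,\ \frac{m\log\kappa}\chi\Big\}.$$
Each unit of look-ahead buys one unit of lifetime until the lifetime has doubled. Further look-ahead buys nothing at leading order.

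## Conclusion

For affinely moving white noise, the best motion invariance compatible with parsimony is governed by the lifetime (3). This fixes how far a change of architecture or learning rule can improve the theory of [1] in that environment, and what is lost by learning causally.

The results are asymptotic, with no rate of convergence, and they make no numerical prediction for small filters. The lower bound holds at every level of information, while its attainment is proved for $I<1/4$. We have not treated curved flows, finite retinas or natural videos. Some assumption on the video is necessary, since on a smooth video with exact brightness invariance the value of a single pixel is already invariant.

## Appendix A. Atoms of the stable line

We prove Lemma 5 by a standard martingale argument. Let $q_t$ be the mass of the largest atom of the law of $e^s(t)$ given $\mathcal F_t$. This is a stationary process. For $t\ge0$, we have $e^s(t)=g(t,0)e^s(0)$, and $g(t,0)$ is $\mathcal F_t$-measurable. So $q_t$ is also the mass of the largest atom of the law of $e^s(0)$ given $\mathcal F_t$.

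Choose an $\mathcal F_0$-measurable line $e^*$ with conditional probability $q_0$, and let $D$ be the event $e^s(0)=e^*$. Then
$$q_t\ge\Pr(D\mid\mathcal F_t),\qquad\text{so}\qquad \mathbb E[q_t\mid\mathcal F_0]\ge q_0 .$$
The two sides of the last inequality have the same mean, so they are equal. It follows that
$$\mathbb E(q_t-q_0)^2=\mathbb Eq_t^2-\mathbb Eq_0^2=0 .$$
By ergodicity, $q_t$ is a constant $q$.

Suppose that $q>0$. Then $\Pr(D)=q>0$. By Lévy's zero-one law, $\Pr(D\mid\mathcal F_t)\to1$ almost surely on $D$. Hence $q=1$, so $e^s(0)=e^*$ almost surely and the motion is predictable. ∎

## Appendix B. Bohman's inequality

In Lemma 8, the function $r$ is $C^2$, and both $r$ and $r''$ vanish for $|\ell|\ge L$. Its Fourier transform $\hat r$ is continuous and nonnegative. Consider the $2L$-periodic function
$$\tilde r(\ell)=\sum_{j\in\mathbb Z}(-1)^j\,r(\ell+jL).$$
Its Fourier coefficients are $c_j=\hat r(\omega_j)/L\ge0$ at the frequencies $\omega_j=(2j+1)\pi/L$, and they vanish at all other frequencies. Also $\tilde r(0)=r(0)$ and $\tilde r''(0)=r''(0)$. Applying Fejér's theorem at the origin to $\tilde r$ and $-\tilde r''$, we obtain
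$$\int\omega^2d\nu=-r''(0)=\sum_j\omega_j^2c_j\ge\frac{\pi^2}{L^2}\sum_jc_j=\frac{\pi^2}{L^2}\,\nu(\mathbb R).\qquad∎$$

## References

[1] A. Betti, M. Gori, S. Melacci, Learning visual features under motion invariance, *Neural Networks* 126 (2020) 275–299. arXiv:1909.00350.

[2] A. Betti, M. Gori, S. Melacci, Cognitive action laws: the case of visual features, arXiv:1808.09162.

[3] A. Betti, M. Gori, S. Melacci, *Deep Learning to See: Towards New Foundations of Computer Vision*, arXiv:2206.15351.

[4] Y. Jansson, M. Maydanskiy, L. Finnveden, T. Lindeberg, Inability of spatial transformations of CNN feature maps to support invariant recognition, arXiv:2004.14716.

[5] G. Sergeant-Perthuis, J. Maier, J. Bruna, E. Oyallon, On non-linear operators for geometric deep learning, *NeurIPS* (2022). arXiv:2207.03485.

[6] S. Mallat, Group invariant scattering, *Comm. Pure Appl. Math.* 65 (2012) 1331–1398.

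[7] L. Wiskott, T. Sejnowski, Slow feature analysis: unsupervised learning of invariances, *Neural Computation* 14 (2002) 715–770.

[8] T. Lindeberg, Covariant visual operations in deep networks and modelling of biological vision, arXiv:2611.37089.

[9] N. Max, B. Becker, Flow visualization using moving textures, *ICASE/LaRC Symposium on Visualizing Time-Varying Data* (1995).

[10] F. Neyret, Advected textures, *Symposium on Computer Animation* (2003) 147–153.

[11] S. Eswarathasan, S. Nonnenmacher, Strong scarring of logarithmic quasimodes, *Ann. Inst. Fourier* 67 (2017). arXiv:1507.08371.

[12] N. Burq, M. Zworski, Geometric control in the presence of a black box, *J. Amer. Math. Soc.* 17 (2004) 443–471.

[13] M. Burger, Kazhdan constants for SL(3,ℤ), *J. Reine Angew. Math.* 413 (1991) 36–67.

[14] H. Bohman, Approximate Fourier analysis of distribution functions, *Ark. Mat.* 4 (1960) 99–157.

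[15] L. Arnold, *Random Dynamical Systems*, Springer, 1998, Chapter 3.
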